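\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\msc}{m_{\rm sc}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rems}[thm]{Remarks}
\numberwithin{equation}{section}

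\begin{document}

\title[Universality of the number of degeneracies]{Degeneracies of random symmetric matrices\\
depending on two parameters:\\ universality and a law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the parameter values at which a random complex symmetric $n\times n$ matrix
function of two parameters has a double singular value, and those at which it loses rank.
The function is a combination, with fixed nondegenerate analytic coefficients, of Wigner
matrices whose entries have all moments and the covariances of the Gaussian ensemble.
If the entries have a mildly regular density, we prove that with probability tending to one
the two counts are $c_1n^2$ and $c_2n$, up to a relative error $O(n^{-c})$.
The constants are explicit and do not depend on the distribution of the entries.
Under the same assumptions we prove the Wilkinson--Austin law for the conical intersections
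of real symmetric functions. Without a density, for instance for random signs, the same
laws hold for the degeneracies whose condition number is at most $\exp(n^c)$.
\end{abstract}

\maketitle

\section{Introduction. Counting the degeneracies of a matrix function.}\label{Intro}

A complex symmetric matrix has a Takagi factorization $A=USU^T$, with $U$ unitary and with
the singular values $\sigma_1\ge\dots\ge\sigma_n$ on the diagonal of $S$. When $A$ depends
on parameters, the factors can be continued smoothly until two singular values coalesce or
$\sigma_n$ vanishes. Dieci, Papini and Pugliese \cite{DPP} showed that both degeneracies have
co-dimension $2$, gave a method to locate them, and asked how many of them a function of two
parameters has. Their experiments with Gaussian matrices point to $c_1n^2$ coalescings and
$c_2n$ losses of rank. They also suggest that the density of coalescings of a pair is
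proportional to the square of the density of singular values \cite[Claims 4.4 and 4.5]{DPP}.

For eigenvalues of real symmetric matrices the question is older. Wilkinson and Austin
\cite{WA} computed the mean density of conical intersections in a Gaussian model. Breiding,
Kozhasov and Lerario \cite{BKL} found the exact expected number for Gaussian fields by
integral geometry. Recently, Swartzberg, Kieburg, Wilkinson, Guhr and Gat \cite{SKWGG} obtained
the mean density of losses of rank for Gaussian fields of general complex matrices.
All of these are ensemble averages, and all rest on the invariance of the Gaussian
measure. Their use in physics relies on the belief that a {\bf single} large system, which is
{\bf not Gaussian}, has the same density of degeneracies. We prove this for real and complex
symmetric functions of Wigner type. To our knowledge, the law of large numbers is new
even for Gaussian entries. (The complex level crossings of a pencil, see \cite{Sh},
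pose a different problem, since their number is fixed by the degree of the discriminant.)

\subsection{The model.}
Let $\Omega\subset\R^2$ be a closed rectangle, and consider
\[
A(x)=f_1(x)A_1+\dots+f_p(x)A_p,\qquad x\in\Omega,
\]
where the $A_k$ are random symmetric $n\times n$ matrices. In the \emph{real case} we set
$N=n$ and $M=\sqrt N A$. In the \emph{complex case} we use the enlarged matrix of \cite{DPP},
\[
N=2n,\qquad M=\sqrt N\bmat{\Real A&\Img A\\ \Img A&-\Real A},
\]
whose eigenvalues are $\pm\sqrt N\sigma_j$. The factor $\sqrt N$ makes the spacing of the
eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $M$ of order one.

For $a<b$, let $S^{ab}$ have ones in positions $(a,b)$, $(b,a)$ and zeros elsewhere. Let
$S^{aa}$ have the single nonzero entry $\sqrt2$ in position $(a,a)$. Put $P_1=\smat{1&0\\0&-1}$ and
$P_2=\smat{0&1\\1&0}$. We let $e_\alpha$ run through the $S^{ab}$ in the real case, and through
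the $P_k\otimes S^{ab}$ in the complex case. The entries of $A_1,\dots,A_p$ are then encoded by
vectors $\xi_\alpha\in\R^p$ such that
\[
M(x)=\sqrt N\,B(f(x)),\qquad\text{where}\quad B(w)=\sum_\alpha\ip{w,\xi_\alpha}e_\alpha .
\]
We always assume (H1) and (H2) below. We assume (H3) only where we say so.
\begin{itemize}
\item[(H1)] The $\xi_\alpha$ are independent, with mean zero and identity covariance. For each
$k$, $\Ex|\xi_\alpha|^k$ is bounded uniformly in $\alpha$ and $n$.
\item[(H2)] The map $f$ does not depend on $n$, and is an analytic immersion of a neighborhood
of $\Omega$ into the unit sphere of $\R^p$.
\item[(H3)] The $\xi_\alpha$ have densities $g_\alpha$ with
$\|g_\alpha(\cdot+h)-g_\alpha\|_{L^1}\le C|h|^{s_0}$, for some fixed $C,s_0>0$.
\end{itemize}
The condition $|f|=1$ is a normalization, because a scalar factor does not move the
degeneracies. Hypothesis (H3) holds for independent entries with a fixed density of bounded
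variation, such as the Gaussian or the uniform one.

We write $d\nu=\sqrt{\det (Df^TDf)}\,dx$ for the area induced by $f$. We let $w_1(x),w_2(x)$ be the
Gram--Schmidt orthonormalization of $\partial_1f,\partial_2f$, and $B_l(x)=B(w_l(x))$.
The matrices $M,B_1,B_2$ are uncorrelated, but in general they are dependent.

To a pair of consecutive eigenvalues we attach the quantities
\[
\mu_j=\frac{\lambda_j+\lambda_{j+1}}2,\quad r_j=\frac{\lambda_j-\lambda_{j+1}}2,\quad
\Delta_j=\min_{k\ne j,j+1}|\lambda_k-\mu_j|,\quad Q_j=\sum_{k\ne j,j+1}\frac1{(\lambda_k-\mu_j)^2}.
\]
If $\Delta_j>r_j$, let $U\in\R^{N\times2}$ be an orthonormal basis of the invariant subspace of
the pair, and set
\[
Z(X)=\tfrac12\big(\tr P_1U^TXU,\ \tr P_2U^TXU\big),\qquad Z_l=Z(B_l),\qquad J_j=|\det(Z_1,Z_2)| .
\]
A change of $U$ acts on $Z$ by an orthogonal map of $\R^2$. So $J_j$ is well defined, and $|Z(M)|=r_j$.

A \emph{degeneracy} is a pair $(x,j)$ with $r_j(x)=0$ and $j\le n$. It is a \emph{coalescing} if
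$j\le n-1$, and a \emph{loss of rank} if $j=n$, which occurs only in the complex case.
Its \emph{level} is $\lambda_j(x)/N$. We call it \emph{$\kappa$-generic} if $\Delta_j(x)\ge\kappa$ and
$J_j(x)\ge\kappa$. For $\kappa>0$ this says that exactly two eigenvalue surfaces meet, in a double
cone. We regard $1/\min(\Delta_j,J_j)$ as the condition number of the degeneracy.

\subsection{The main result.}
Let $\cC(I)$ be the number of coalescings with $x\in\Omega$ and level in $I$, and let $\cR$ be the number
of losses of rank in $\Omega$. Let $\cC^\kappa(I)$ and $\cR^\kappa$ count only the $\kappa$-generic ones.
Finally, let $\rho(t)=\frac1{2\pi}\sqrt{(4-t^2)_+}$.

\begin{thm}\label{Main}
There is an absolute constant $c>0$ with the following property. Assume {\rm(H1)} and {\rm(H2)}, and
let $n$ be large. Let $I$ be an interval, which may depend on $n$, and which lies in $[0,\infty)$ in the complex case.
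\begin{itemize}
\item[(a)] Let $\exp(-n^c)\le\kappa\le1/n$. With probability at least $1-n^{-c}$,
\begin{equation}\label{mainC}
\Big|\frac{\cC^\kappa(I)}{N^2}-\frac\pi3\,\nu(\Omega)\int_I\rho(t)^3\,dt\Big|\le n^{-c},
\end{equation}
and, in the complex case,
\begin{equation}\label{mainR}
\Big|\frac{\cR^\kappa}{n}-\frac{\nu(\Omega)}{2\pi}\Big|\le n^{-c}.
\end{equation}
\item[(b)] If {\rm(H3)} holds as well, the same is true for the full counts $\cC(I)$ and $\cR$.
\end{itemize}
\end{thm}

Since $\int\rho^3=3/(4\pi^2)$, the total number of coalescings in (b) is asymptotic to
$\nu(\Omega)n^2/(4\pi)$ in the real case and to $\nu(\Omega)n^2/(2\pi)$ in the complex case.
For the functions used in \cite{DPP} we obtain the following.

\begin{cor}\label{Trig}
Let $A(x)=A_1\cos x_1+A_2\sin x_1+A_3\cos x_2+A_4\sin x_2$ on $[0,2\pi]\times[0,\pi]$, with
$A_k=Y_k+Y_k^T$. Suppose that the real and imaginary parts of the entries of the $Y_k$ are i.i.d.,
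with a fixed law which has mean $0$, variance $1/4$, all moments, and a density of bounded variation.
Then, with probability at least $1-n^{-c}$, $A$ has
\[
\tfrac\pi2\,n^2+O(n^{2-c})\ \text{ coalescings}\qquad\text{and}\qquad
\tfrac\pi2\,n+O(n^{1-c})\ \text{ losses of rank.}
\]
\end{cor}
\begin{proof}
Apply Theorem \ref{Main}(b) to the matrices $\sqrt2A_k$ and to
$f=(\cos x_1,\sin x_1,\cos x_2,\sin x_2)/\sqrt2$. Here $d\nu=\frac12dx$, so $\nu(\Omega)=\pi^2$.
\end{proof}

\begin{rems}$\,$
\begin{itemize}
\item[(i)] In Corollary \ref{Trig} the singular values have density
$\rho_n(\sigma)=\frac{\sqrt2}\pi\sqrt{n-\sigma^2/8}$. By \eqref{mainC}, a pair near $\sigma$ coalesces
$\frac\pi6\rho_n(\sigma)^2$ times per unit area, on average over the pairs in a window of levels.
This is the quadratic law proposed in \cite{DPP}, and its real analogue is the law of \cite{WA}.
We do not prove it for one prescribed pair $j\le n-1$.
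\item[(ii)] Part (a) covers discrete entries. For these we do not bound the number of degeneracies
with condition number above $\exp(n^c)$, so for the full counts we get only the lower bounds.
\item[(iii)] The exponent $c$ is small, and we have made no attempt to optimize it.
\end{itemize}
\end{rems}

Universality of the local statistics of one matrix does not imply Theorem \ref{Main}.
The count depends on the eigenvectors and on the dependent matrices $B_1,B_2$. Its variance
involves two parameter values, and degeneracies could cluster at arbitrarily small scales.
Our main observation is that a smoothed counting density equals a constant plus a
\emph{divergence}, that is, an expression of the kind produced by Gaussian integration by parts,
up to small errors. Such expressions are nearly uncorrelated at different parameter values, for any
law of the entries. This gives the constants, their universality and the law of large numbers together.
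Identities of this kind are known as loop equations. For a single matrix, Bourgade and Huang
\cite{BH} have shown that they characterize the local eigenvalue statistics; we do not use that result.

The paper is organized as follows. Section \ref{Resolvent} contains the estimates on resolvents.
In Section \ref{Repulsion} we study nearly degenerate eigenvalues, and bound the number of degeneracies
in a small region. In Section \ref{Density} we write the counting density as a divergence.
In Section \ref{Count} we prove Theorem \ref{Main}, and deduce how fine a grid the method of \cite{DPP} needs.

\section{Resolvent estimates.}\label{Resolvent}

An event is \emph{overwhelming} if, for every $D$, its probability is at least $1-N^{-D}$ for large $n$.
We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$ the inequality $|X|\le N^\epsilon Y$ holds
on an overwhelming event, for all values of the parameters involved. We use the same
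notation for deterministic quantities. The functions whose expectations we estimate are bounded by
a polynomial in $N$ and $|\xi|$, so the complement of an overwhelming event can be ignored. All estimates are
uniform over the laws that satisfy (H1) with given moment bounds. The point $x$ may range over a
rectangle slightly larger than $\Omega$.

Set $\hat X=0$ in the real case. In the complex case set $\hat X=\Sigma X\Sigma^T$, with
$\Sigma=\smat{0&I\\-I&0}$, so that $\hat M=-M$. For $X=X^T\in\C^{N\times N}$, a direct computation gives
\begin{equation}\label{complete}
\sum_\alpha\tr(e_\alpha X)\,e_\alpha=2(X-\hat X),\qquad
\sum_\alpha e_\alpha Xe_\alpha=(\tr X)I+X+\hat X .
\end{equation}

We will use the first terms of the cumulant expansion, see \cite{KKP}. Let $\partial_\alpha$ be the gradient in
$\xi_\alpha$, and let $\partial_{\alpha,w}=\ip{w,\partial_\alpha}$. For a smooth function $F(\xi)$ put
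\[
[F]_{\alpha,k}=\Ex\big[(1+|\xi_\alpha|)^4\sup|\partial_\alpha^kF|\big].
\]
The supremum is over the points obtained from $\xi$ by \emph{shrinking} $\xi_\alpha$, that is, multiplying it
by a number in $[0,1]$. Taylor's formula at $\xi_\alpha=0$ gives
\begin{equation}\label{stein}
\big|\Ex\ip{w,\xi_\alpha}F-\Ex\,\partial_{\alpha,w}F\big|\le
C|w|\min\big\{[F]_{\alpha,2},\ |\Ex\,\partial_\alpha^2F|+[F]_{\alpha,3}\big\}.
\end{equation}

\subsection{One parameter value.}
Let $G(z)=(M-z)^{-1}$ and $m(z)=\tr G(z)$. Let $\msc(\zeta)=\int\rho(t)(t-\zeta)^{-1}dt$. This is the root of
$\msc^2+\zeta \msc+1=0$ with $|\msc|\le1$.

\begin{lem}\label{LocalLaw}
Fix $\epsilon>0$. On an overwhelming event, $\|B(w)\|\le3\sqrt N|w|$ for all $w\in\R^p$, and $|G_{aa}(z)|\le C/N$ for all
$a$, $x$ and $z=E+i\eta$ with $|E|\le5N$, $N^\epsilon\le\eta\le N$. For these $z$,
\[
m(z)-\msc(z/N)\prec\eta^{-1/4}.
\]
\end{lem}
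\begin{proof}
An $n\times n$ Wigner matrix with unit variances and bounded moments has norm at most $2.01\sqrt n$ on an overwhelming
event \cite{BK}. Applied to the real and imaginary parts, and to a finite net of vectors $w$, this gives the first claim.

For the rest we use the standard Schur complement argument \cite{BK}, which we check in both cases.
Let $\zeta=z/N$, and let $T$ be $\{a\}$ or $\{a,n+a\}$. Let $G'$ be the resolvent of $M$ with the rows and columns
in $T$ removed, and let $Y=M_{T^cT}$. Then
\[
(NG_{TT})^{-1}=-\zeta+N^{-1}M_{TT}-N^{-1}Y^TG'Y .
\]
The blocks of $Y$ are centered, independent, and independent of $G'$. Also $P_1RP_1+P_2RP_2=(\tr R)I$ for every
symmetric $2\times2$ matrix $R$. Hence $N^{-1}Y^TG'Y$ has conditional mean $(\tr G')I$. By the moment bounds for
quadratic forms, its deviation from this mean is $O_\prec(\|G'\|_F)$. Now $\|G'\|_F^2=\Img\tr G'/\eta$,
and $|\tr G'-m|\le C/\eta$ by interlacing. Therefore
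\[
(NG_{TT})^{-1}=-(\zeta+m)I+O_\prec\big(\sqrt{(1+|m|)/\eta}\big),
\]
and a net makes this hold for all $x$ and $z$ at once.

Suppose that all $\|NG_{TT}\|$ are bounded by some constant. Multiplying by $NG_{TT}$ and averaging the
diagonal entries gives $m^2+\zeta m+1\prec\eta^{-1/2}$. Then $|\zeta+m|$ is bounded below, and so
$\|NG_{TT}\|\le C$ with $C$ independent of the constant we started from. At $\eta=N$ we have $\|NG\|\le1$,
so by continuity both conclusions hold down to $\eta=N^\epsilon$.

In particular $m$ is within $O_\prec(\eta^{-1/4})$ of a root of the quadratic. At $\eta=N$ this root is $\msc$.
As $\eta$ decreases, so does the distance between the two roots, and $m$ can pass to the other root only once
that distance is $O_\prec(\eta^{-1/4})$.
\end{proof}

To measure the effect of a perturbation $X$ on the eigenvalues near $E\in\R$, we use
\[
W=\big((M-E)^2+1\big)^{-1/4},\qquad \|X\|_E=\|WXW\|_F .
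\]
When $M=M(x)$ we also write $W_{x,E}$ and $\|X\|_{x,E}$. Note that $\|X\|_E\le\|X\|(\tr W^2)^{1/2}$.
With $R_z=W^{-1}G(z)W^{-1}$, we have
\begin{equation}\label{neumann}
W^{-1}(M+X-z)^{-1}W^{-1}=\sum_{k\ge0}(-R_z\,WXW)^kR_z\qquad\text{if }\ \|R_z\|\,\|X\|_E<1 .
\end{equation}
In particular, for $0<\eta\le10$ the function $X\mapsto\tr(M+X-E\mp i\eta)^{-1}$ is holomorphic, and bounded by
$C\eta^{-1}\tr W^2$, on the ball $\|X\|_E\le\eta/20$. Its derivatives are then bounded by Cauchy's estimates.

Next, we have
\[
W^2=\frac2\pi\int_1^\infty\frac{\Img G(E+is)}{\sqrt{s^2-1}}\,ds .
\]
If $\|M\|,|E|\le5N$, then $\|R_{E\pm is}\|\le\min(1,CN/s)$ for $s\ge1$. Let $X$ be real symmetric with $\|X\|_E<1$, and let
$\tilde W$ correspond to $M+X$. Then \eqref{neumann} gives
\begin{equation}\label{Wpert}
W^{-1}\tilde W^2W^{-1}=I+\sum_{k\ge1}R_k(X),\qquad\|R_k(X)\|\le C(\log N)\|X\|_E^k,
\end{equation}
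with $R_k$ a homogeneous polynomial of degree $k$. So, if $\|X\|_E\log N$ is small, then $\tilde W^2\le2W^2$, and
$\|\tilde WY\tilde W\|_F\le2\|Y\|_E$ for every $Y$.

For $1\le K\le N^{1/10}$, let $\cT_K$ be the set of $\xi$ such that, for all $\alpha$, $a$, $x$, $|E|\le5N$ and unit vectors $w$,
\begin{gather}
|\xi_\alpha|\le K,\qquad\|B(w)\|\le3\sqrt N+K,\qquad(W_{x,E}^2)_{aa}\le K/N,\label{T1}\\
\|B(w)\|_{x,E}\le K\quad\text{if }w\perp f(x).\label{T2}
\end{gather}
By \eqref{T1}, we have $\tr W^2\le K$ and $\|e_\alpha\|_{x,E}\le CK/N$, and a unit interval contains at most $2K$ eigenvalues.
By \eqref{T2}, $|u^TB(w)u|\le K$ for every unit eigenvector $u$ of $M(x)$ and every unit $w\perp f(x)$.
Since $\partial_lf\perp f$, the eigenvalues are therefore $CK\sqrt N$-Lipschitz in $x$.
Property \eqref{T2} resembles the eigenstate thermalization bound of \cite{CES}, but here the observable $B(w)$ is random and depends on $M$.

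\begin{lem}\label{Typical}
For each small $\epsilon>0$, the event $\cT_{N^\epsilon}$ is overwhelming. Shrinking one $\xi_\alpha$ maps $\cT_K$ into $\cT_{CK}$.
\end{lem}
\begin{proof}
By Lemma \ref{LocalLaw}, the sum of $u(a)^2$ over the eigenvectors $u$ with eigenvalue in an interval of length
$N^{\epsilon/2}$ is at most $CN^{\epsilon/2-1}$. Summing over such intervals, we see that \eqref{T1} is overwhelming.
Under \eqref{T1}, shrinking $\xi_\alpha$ changes $B(w)$ by $O(K)e_\alpha$, and changes $M$ by a matrix with
$\|\cdot\|_E\le CK^2N^{-1/2}$. So the last claim follows from \eqref{Wpert}.

To prove \eqref{T2}, fix $x$, $E$, a unit vector $w\perp f(x)$ and an integer $k\ge1$. Let $B=B(w)$ and $T=\|B\|_E^2$. Then
\[
T(1+T)^{k-1}=\sum_\alpha\ip{w,\xi_\alpha}F_\alpha,\qquad F_\alpha=\tr(W^2e_\alpha W^2B)(1+T)^{k-1}.
\]
The derivative $\partial_{\alpha,w}$ leaves $M(x)$ fixed and moves $B$ by $e_\alpha$. By the Cauchy--Schwarz inequality,
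\[
|\partial_{\alpha,w}F_\alpha|\le2k\|e_\alpha\|_E^2(1+T)^{k-1}\prec N^{-2}(1+T)^{k-1}.
\]
Next, $F_\alpha\prec N^{-1}(1+T)^{k-1/2}$. By \eqref{Wpert}, each derivative in $\xi_\alpha$ multiplies this bound by
$O_\prec(N^{-1/2})$, and shrinking $\xi_\alpha$ multiplies $1+T$ by at most a constant. Thus
$[F_\alpha]_{\alpha,2}\prec N^{-2}\Ex(1+T)^{k-1/2}$. Summing \eqref{stein} over $\alpha$ gives
\[
\Ex(1+T)^k\prec\Ex(1+T)^{k-1/2}\le\big(\Ex(1+T)^k\big)^{1-1/(2k)} .
\]
So $\Ex(1+T)^k\prec1$ for each $k$, and $T\prec1$. A net of polynomial size in $(x,E,w)$ completes the proof.
\end{proof}

\subsection{Two parameter values.}
The eigenvectors at two different parameter values are nearly orthogonal. Much finer results of this kind,
for deterministic deformations of one Wigner matrix, are in \cite{CEHK}. We need only a first moment.

\begin{lem}\label{Overlap}
Let $\varrho=\ip{f(x),f(x')}$ satisfy $|\varrho|\le1-N^{-1/50}$, and let $|E|,|E'|\le5N$. Then
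\[
\Ex\tr\big(W_{x,E}^2W_{x',E'}^2\big)\prec N^{-3/4}.
\]
\end{lem}
\begin{proof}
Let $\eta=N^{1/10}$. Let $G_1=(M(x)-z_1)^{-1}$ and $G_2=(M(x')-z_2)^{-1}$, with $|\Real z_i|\le5N$ and
$\Img z_i=\pm\eta$, and write $m_i=\tr G_i$. Put $Y=\tr(|G_1||G_2|)$, and let $S$ be the supremum of $\Ex Y$ over such $z_1,z_2$.
We apply \eqref{stein}, with $w=f(x')$, to the right side of
\[
\frac1N\tr G_1+\frac{z_2}N\tr G_2G_1=N^{-1/2}\sum_\alpha\ip{f(x'),\xi_\alpha}\tr(e_\alpha G_2G_1).
\]
By \eqref{complete}, the first derivatives add up to
\[
-\tr\big((m_2+G_2+\hat G_2)G_2G_1\big)-\varrho\tr\big(G_2G_1(m_1+G_1+\hat G_1)\big)
=-(m_2+\varrho m_1)\tr G_2G_1+O(Y/\eta).
\]
Here we used that $G_i+\hat G_i$ is a function of the same matrix as $G_i$, and has norm at most $2/\eta$.

For the remainder, note that $|G_i|\le W^2$ at the energy $\Real z_i$. So the entries of $G_i$ are $O_\prec(1/N)$, and
\[
|(G_2G_1)_{ab}|\le\big(|G_2|_{aa}\,Y\,|G_1|_{bb}\big)^{1/2}\prec\sqrt Y/N .
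\]
By the resolvent identity, these bounds survive the shrinking of one $\xi_\alpha$. A second derivative of
$\tr(e_\alpha G_2G_1)$ is $N$ times a bounded sum of products of two entries of the $G_i$ and one entry of $G_2G_1$.
The total remainder is thus $O_\prec(\sqrt{S/N})$.

We now replace $m_i$ by $\msc(z_i/N)$, using Lemma \ref{LocalLaw} and $|\tr G_2G_1|\le Y$. Since
$|\zeta+\msc(\zeta)|=1/|\msc(\zeta)|\ge1$, we obtain
\begin{equation}\label{selfc}
(1-|\varrho|)\,|\Ex\tr G_2G_1|\prec N^{-1}+N^{-1/40}S+\sqrt{S/N}.
\end{equation}
Taking the four choices of signs, the same bound holds for $\Ex\tr(\Img G_2\Img G_1)$. If $\|M\|\le4N$, then
\[
|G(E+i\eta)|\le C\sum_{k\in\mathbb Z,\ |k\eta|\le5N}\frac{\Img G(k\eta+i\eta)}{1+|k-E/\eta|}.
\]
Hence $N^{-1/50}S$ is also bounded as in \eqref{selfc}, and it follows that $S\prec N^{-1+1/25}$.
Finally $W^2\le\eta|G(E+i\eta)|$, and $\eta^2N^{-1+1/25}\le N^{-3/4}$.
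\end{proof}

\section{Close eigenvalues, conditioning, genericity.}\label{Repulsion}

From now on $\delta=N^{-\tau}$, where $\tau>0$ is small and fixed. In expressions $\delta^{-C}$ the exponent $C$ is an absolute
constant, independent of $\tau$. Only finitely many such exponents are used. We take $\tau$ so small that
$\delta^{-C}N^{-1/100}\le\delta^6$ for all of them.

\subsection{Level repulsion.}
We recall the integration formula for the spectral and Takagi factorizations \cite{Hua}. Lebesgue measure on the span
of the $e_\alpha$ is the product of an invariant measure for the eigenvectors and of the measure
\begin{equation}\label{weyl}
\prod_{i<k\le n}(\lambda_i-\lambda_k)\,d\lambda\quad\text{(real case)},\qquad
\prod_{i\le n}\lambda_i\prod_{i<k\le n}(\lambda_i-\lambda_k)(\lambda_i+\lambda_k)\,d\lambda\quad\text{(complex case)}.
\end{equation}
Let $\cN(E,t)$ be the number of eigenvalues of $M(x)$ in $[E-t,E+t]$.

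\begin{lem}\label{Repel}
Let $\delta\le t\le1$ and $|E|\le5N$, with $E\ge1$ in the complex case. Then
\[
\Pb(\cN(E,t)\ge2)\prec t^3,\qquad\Pb(\cN(E,t)\ge3)\prec t^6 .
\]
In the complex case we also have $\Pb(\cN(0,t)\ge2)\prec t^2$ and $\Pb(\cN(0,t)\ge3)\prec t^6$.
\end{lem}
\begin{proof}
Let $k\in\{2,3\}$ be the number of eigenvalues, and let $q$ be the claimed exponent. Fix a small $\epsilon$, and put $K=N^\epsilon$,
$t_0=K^{-3}$, $t'=Kt$. We may assume $t'\le t_0$.

First we add a small Gaussian component, by the continuity argument of \cite{BY}. Let
$\xi^u=e^{-u/2}\xi+(1-e^{-u})^{1/2}g$, with $g$ standard Gaussian and independent of $\xi$. Each $\xi^u$ satisfies (H1).
Let $\Phi=\phi(10t\Img m(E+10it))$, where $\phi$ is smooth and increases from $0$ to $1$ on $[k-\frac12,k-\frac14]$.
If $\cN(E,t)\ge k$, then $\Phi=1$. On an overwhelming event, $\Phi\ne0$ implies $\cN(E,t')\ge k$, because the
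eigenvalues farther than $t'$ contribute $O_\prec(K^{-2})$ to the argument of $\phi$. We have
\[
\frac d{du}\Ex\,\Phi(\xi^u)=\frac12\sum_\alpha\Ex\big[(\partial_\alpha\cdot\partial_\alpha\Phi)(\xi^u)
-\xi^u_\alpha\cdot(\partial_\alpha\Phi)(\xi^u)\big].
\]
By \eqref{neumann} and Lemma \ref{Typical}, $[\Phi]_{\alpha,3}\le\delta^{-C}N^{-3/2}$. So \eqref{stein} bounds this derivative
by $\delta^{-C}N^{1/2}$. We stop when $N(1-e^{-u})=K^{-2}$. Then $\Ex\,\Phi$ has changed by at most $\delta^{-C}N^{-1/2}\le t^6$.
The matrix has become
\[
\tilde M=e^{-u/2}M+K^{-1}\Gamma,\qquad\Gamma=\sum_\alpha\ip{f(x),g_\alpha}e_\alpha .
\]
Given $M$, the matrix $W\Gamma W$ is Gaussian, with mean square norm $\sum_\alpha\|e_\alpha\|_E^2\prec1$. Hence
$\|\Gamma\|_E\prec1$ and $\|\tilde M-M\|_E\prec1/K$. By \eqref{Wpert}, on an overwhelming event
\begin{equation}\label{goodG}
\tr\tilde W^2\le K,\qquad\|\tilde W\Gamma\tilde W\|\le K .
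\end{equation}

Now condition on $M$. Let $\mathcal E$ be the set of $\tilde M$ that satisfy \eqref{goodG} and have at least $k$ eigenvalues within $t'$ of $E$.
Let $\psi$ be the increasing piecewise linear map that sends $E\pm t'$ to $E\pm t_0$ and is the identity outside $[E-1,E+1]$.
In the complex case we use this map on $[0,\infty)$ and extend it as an odd function. The map $\tilde M\mapsto\psi(\tilde M)$ is injective.
On $\mathcal E$ it moves $O(K)$ eigenvalues, each by at most $t_0$. By \eqref{goodG}, it changes the logarithm of the Gaussian density
of $\tilde M$ by $O(K^3t_0+K^3t_0^2)=O(1)$.

By \eqref{weyl}, the Jacobian of this map is a product of derivatives and difference quotients of $\psi$ at the eigenvalues.
At least $q$ of these factors equal $t_0/t'$. Indeed, $k$ eigenvalues near $E$ give $k(k+1)/2$ of them, while in the
last statement $k'$ pairs $\pm\lambda_i$ near $0$ give $k'(k'+1)$. Every other factor different from $1$ has, up to the symmetry
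$\lambda\mapsto-\lambda$, one argument in $[E-1,E+1]$. It is at least $1-Ct_0/(1+|\lambda-E|)$, where $\lambda$ is the other argument.
The product of these factors is at least $1-Ct_0K^2\ge\frac12$. Therefore
\[
1\ge\Pb(\psi(\mathcal E))\ge C^{-1}(t_0/t')^q\,\Pb(\mathcal E).
\]
So $\Pb(\mathcal E)\le CK^{4q}t^q$, and $\epsilon$ was arbitrary.
\end{proof}

\subsection{Reduction to a $2\times2$ matrix.}
Let $v=1$ for a pair with $j\le n-1$, and $v=2$ for the pair $j=n$. Whenever $\Delta_j>r_j$, we have
\begin{equation}\label{covZ}
\sum_\alpha Z(e_\alpha)Z(e_\alpha)^T=vI_2 .
\end{equation}
Indeed, with $Y_k=UP_kU^T$, the $(k,l)$ entry of the sum is $\frac12\tr Y_k(Y_l-\hat Y_l)$ by \eqref{complete}.
In the complex case, $\Sigma U$ is orthogonal to $U$ if $j\le n-1$. If $j=n$, then $\Sigma$ rotates the range of $U$ by a
right angle, so $\hat Y_l=-Y_l$.

\begin{lem}\label{Pair}
Let $0<d\le1$. Let $M$ be real symmetric, with $|\mu_j-E|\le1$, $r_j\le d/100$ and $\Delta_j\ge d/4$.
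On a ball $\|X\|_E<c_0d$ of complex symmetric matrices, with $c_0$ absolute, there are holomorphic functions $U(X)$,
$H(X)=U(X)^T(M+X)U(X)$ and $Q(X)$ such that
\[
\|W^{-1}U(X)\|\le C,\qquad\|H(X)-\mu_j\|\le Cd,\qquad|Q(X)|\le Cd^{-2}\tr W^2 .
\]
For real $X$, $U(X)$ is an orthonormal basis for the $j$-th pair of $M+X$, and $Q(X)$ is the value of $Q_j$ for $M+X$.
Moreover, $U(0)=U$ and $DH(0)[X]=U^TXU$.
\end{lem}
\begin{proof}
On the circle $|z-\mu_j|=d/8$ we have $\|R_z\|\le C/d$. By \eqref{neumann}, $\tilde G=(M+X-z)^{-1}$ exists there, and
$\|W^{-1}(\tilde G-G)W^{-1}\|\le C\|X\|_E/d^2$. So the projector $\Pi=-\frac1{2\pi i}\oint\tilde G\,dz$ satisfies
$\|W^{-1}(\Pi-UU^T)W^{-1}\|\le\frac12$, if $c_0$ is small. Take $U(X)=\Pi U(U^T\Pi U)^{-1/2}$. Then
\[
H(X)-\mu_j=-\frac1{2\pi i}\oint(z-\mu_j)\,U(X)^T\tilde G\,U(X)\,dz=O(d).
\]
After decreasing $c_0$, Schwarz's lemma shows that $\tilde\mu=\frac12\tr H(X)$ is within $d/16$ of $\mu_j$. We take
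\[
Q(X)=\tr\Big(\frac1{2\pi i}\oint\frac{\tilde G\,dz}{z-\tilde\mu}\Big)^2 .
\]
The integral has the form $WRW$ with $\|R\|\le C/d$, which gives the bound on $Q$.
The formula for $DH(0)$ follows from $U^TDU(0)[X]=0$.
\end{proof}

\subsection{The number of degeneracies in a small region.}
The next bound is deterministic. It follows Yomdin's method \cite{Yo} of replacing a function by a Taylor
polynomial and applying B\'ezout's theorem.

\begin{lem}\label{Cell}
Let $\xi\in\cT_K$ and $\Lambda\ge\log n$. For all $x_0$ and $|E|\le5N$, at most $CK^6\Lambda^3$ degeneracies $(x,j)$ with
$|x-x_0|\le N^{-1/2}$ and $|\lambda_j(x)-E|\le1$ are $e^{-\Lambda}$-generic.
\end{lem}
\begin{proof}
Let $W=W_{x_0,E}$. On the polydisc of radius $10$ in $\C^2\times\C$, consider
\[
q(s,t)=\det\big(W\,(M(x_0+s/\sqrt N)-E-t)\,W\big).
\]
By (H2) and \eqref{T1},
\begin{equation}\label{taylorM}
X:=M(x_0+s/\sqrt N)-M(x_0)=B(Df(x_0)s)+X',\qquad\|X'\|\le C|s|^2 .
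\end{equation}
The matrix $V=W(M(x_0)-E-i)W$ is unitary, so $|q|=|\det(I+R)|$ with $R=V^{-1}W(X-t+i)W$. By \eqref{T2}, $\|R\|_F\le CK$.
Also $\tr R=\tr G(E+i)(X-t+i)=O(K^2)$, since the diagonal entries of $X$ in an eigenbasis of $M(x_0)$ are $O(K)$. Hence
\[
|q|\le\exp\big(|\tr R|+\tfrac12\|R\|_F^2\big)\le e^{CK^2}.
\]

Let $(s_*,t_*)$ correspond to one of the degeneracies $(x,j)$ to be counted. Near this point, Lemma \ref{Pair} gives
$q=q_0\cdot\big((E+t-\mu_j)^2-|F(s)|^2\big)$. Here $q_0$ and $F$ are smooth, $F(s_*)=0$, and $|\det DF(s_*)|\ge J_j/C$. Further,
\[
|q_0(s_*,t_*)|=\prod_{k\ne j,j+1}|\lambda_k(x)-\lambda_j(x)|\Big/\prod_k|\lambda_k(x_0)-E-i| .
\]
The eigenvalues move by $O(K)$ between $x_0$ and $x$. So, for a large constant $C'$, the indices with
$|\lambda_k(x_0)-E|\ge C'K$ contribute at least $\exp(-CK\tr W^2)$ to this ratio. There are $O(K^2)$ other indices, and each contributes
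at least $e^{-\Lambda}/(CK)$. Thus $|q_0(s_*,t_*)|\ge e^{-CK^2\Lambda}$.

It follows that $(s_*,t_*)$ is a critical point of $q$ whose Hessian has determinant of modulus
$8|q_0|^3(\det DF)^2\ge e^{-CK^2\Lambda}$. On the polydisc of radius $2$, the derivatives of $q$ of order at most three are bounded
by $e^{CK^2}$. So the inverse of the Hessian has norm at most $e^{CK^2\Lambda}$.

The Taylor polynomial of $q$ of degree $L$ approximates $q$ in $C^2$ on that polydisc, with error at most $e^{CK^2-L}$.
Take $L=\lceil C''K^2\Lambda\rceil$, with $C''$ large. By the inverse function theorem, each of our critical points gives a nearby
nondegenerate critical point of the polynomial, and different points give different ones.
By B\'ezout's theorem there are at most $L^3$ of these.
\end{proof}

\subsection{Genericity.}
This is the only step in the proof of Theorem \ref{Main} that uses (H3).

\begin{lem}\label{Generic}
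Under {\rm(H3)} there is a constant $D$ such that, with probability at least $1-1/n$, every degeneracy in $\Omega$ is $n^{-D}$-generic.
\end{lem}
\begin{proof}
In this proof the exponents $C$ may depend on $s_0$. Let $\gamma=N^{-4/s_0}$ and let $g$ be standard Gaussian. By (H3), the laws
of $\xi$ and $\xi+\gamma g$ differ by $O(N^{-2})$ in total variation. So we work with $\xi+\gamma g$, and condition on $\xi$.
We may assume that all $|\xi_\alpha|,|g_\alpha|\le N$. Then $M,B_1,B_2$ and their derivatives in $x$ are bounded by $N^C$.
At a fixed $x$, these three matrices are conditionally independent Gaussians, because $f,w_1,w_2$ are orthonormal.

We claim that at a fixed $x$, after intersecting with the event $\|M\|\le N^C$,
\begin{equation}\label{crude}
\Pb(r_j\le t)\le N^Ct^2,\qquad\Pb(r_j\le t,\ r_{j+1}\le t)\le N^Ct^5 .
\end{equation}
Use $r_1,\dots,r_{n-1},\lambda_n$ as coordinates for the eigenvalues; in the complex case $\lambda_n=r_n$. Every factor in \eqref{weyl} is
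a combination of the $r_i$ with nonnegative coefficients. Let $t_0=N^{-C}$ with $C$ large, assume $t\le t_0$, and multiply the small
coordinates by $t_0/t$. The Gaussian density changes by a bounded factor. No factor of \eqref{weyl} decreases, and at least one of them
(respectively three) is multiplied by $t_0/t$. So the Jacobian is at least $(t_0/t)^2$ (respectively $(t_0/t)^5$), and \eqref{crude} follows.

At a degeneracy with $\Delta_j\le t$, two consecutive $r_i$ are at most $t$. They are at most $N^Ct$ at the nearest point of a net of mesh $t$.
By \eqref{crude}, the probability that this happens somewhere is at most $N^Ct^{-2}t^5$. We fix $t=N^{-D_1}$ so that this is at most $N^{-2}$.

Next consider a degeneracy with $\Delta_j>t$ and $J_j\le u$, where $u$ is a much smaller power of $N$. Below, $C$ depends on $D_1$ but not on $u$.
By Lemma \ref{Pair}, at the nearest point of a net of mesh $u$ we have $\Delta_j\ge t/2$, $r_j\le N^Cu$ and $J_j\le N^Cu$.
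Given $M$, the vectors $Z_1,Z_2$ are independent Gaussians with covariance $v\gamma^2I_2$, by \eqref{covZ}. Since
$J_j=|Z_1|\operatorname{dist}(Z_2,\R Z_1)$, the conditional probability that $J_j\le N^Cu$ is at most $N^C\sqrt u$.
The total probability is therefore at most $N^Cu^{-2}u^2\sqrt u$. This is at most $N^{-2}$ for $u=N^{-D_2}$ with $D_2$ large.
\end{proof}

\section{The counting density as a divergence.}\label{Density}

\subsection{Divergences average out.}
Fix $|E|\le5N$. We consider smooth functions of a triple $(M,B_1,B_2)$ of matrices in the span of the $e_\alpha$.
They are either scalar functions $\Phi$, or fields $V$ with values in the complex symmetric $N\times N$ matrices.
Each function, and each of its derivatives, must be bounded by a polynomial in $N$ and in the arguments. We write $\Phi(x)$ and $V(x)$
for the values at $(M(x),B_1(x),B_2(x))$.

Let $\Theta_a$ be the diagonal matrix that changes the sign of the coordinate $a$, and also of $n+a$ in the complex case.
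We call $\Phi$, or $V$, \emph{local at $E$} if the following hold.
\begin{itemize}
\item[(L1)] When the three arguments are conjugated by $\Theta_a$, $\Phi$ is unchanged and $V$ is conjugated by $\Theta_a$.
\item[(L2)] For $\xi\in\cT_{1/\delta}$, for $k\ge0$, and for variations $X_1,\dots,X_k$ of any of the arguments,
\[
|D^k\Phi(x)[X_1,\dots,X_k]|,\ \ \big\|W^{-1}D^kV(x)[X_1,\dots,X_k]W^{-1}\big\|\ \le\ \delta^{-C_k}\prod_i\|X_i\|_{x,E}.
\]
In addition, $|\tr B(w)V(x)|\le\delta^{-C}$ for unit vectors $w\perp f(x)$.
\end{itemize}
With $D_M$ and $D_{B_l}$ denoting partial derivatives, we define the divergences
\[
\cD_0V=\frac1N\tr MV-\sum_\alpha\tr\big(e_\alpha D_MV[e_\alpha]\big),\qquad
\cD_lV=\tr B_lV-\sum_\alpha\tr\big(e_\alpha D_{B_l}V[e_\alpha]\big),\quad l=1,2 .
\]
For Gaussian entries they have mean zero.

\begin{thm}\label{Average}
Suppose that $\Phi=\cD_0V_0+\cD_1V_1+\cD_2V_2$, where $\Phi$ and the $V_l$ are local at $E$. Then
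\[
\Ex\Big|\int_\Omega\Phi(x)\,d\nu(x)\Big|\le\delta^{-C}N^{-1/100}.
\]
\end{thm}
\begin{proof}
We bound the second moment. Since $f$ is an immersion, the pairs $(x,x')$ with $|\ip{f(x),f(x')}|>1-N^{-1/50}$ have measure
$O(N^{-1/50})$. They contribute at most $\delta^{-C}N^{-1/50}$. It suffices to show that for all other pairs, and for $V=V_l$,
\begin{equation}\label{decouple}
\big|\Ex\,\cD_lV(x)\,\bar\Phi(x')\big|\le\delta^{-C}N^{-1/4}.
\end{equation}
Let $F_\alpha=\tr(e_\alpha V(x))\,\bar\Phi(x')$. A derivative in $\xi_\beta$ moves each argument by $O(\sqrt N)e_\beta$.
The matrices $e_\alpha$ have rank at most $4$. So (L2) gives, on $\cT_{1/\delta}$,
\begin{equation}\label{Fbound}
|\partial_{\beta_1}\cdots\partial_{\beta_k}F_\alpha|\le\delta^{-C}N^{-1-k/2},\qquad 0\le k\le5 .
\end{equation}
By Lemma \ref{Typical}, the same bounds hold for the remainders $[\,\cdot\,]$ in \eqref{stein}.

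\smallbreak
\noindent\underline{The case $l=0$}. We integrate by parts in a direction that does not move $M(x')$. Choose $w\perp f(x')$ with
$\ip{w,f(x)}=1$ and $|w|\le N^{1/100}$. Then
\[
N^{-1/2}\sum_\alpha\ip{w,\xi_\alpha}F_\alpha=\Big(\frac1N\tr M(x)V(x)+N^{-1/2}\tr B(w-f(x))V(x)\Big)\bar\Phi(x').
\]
Since $w-f(x)\perp f(x)$, the second term is $O(\delta^{-C}|w|N^{-1/2})$. The derivative $N^{-1/2}\partial_{\alpha,w}$ moves $M(x)$ by
$e_\alpha$, and this produces the sum in the definition of $\cD_0V$. It leaves $M(x')$ fixed. It moves $B_1,B_2$ at $x$ and at $x'$ by
$O(|w|N^{-1/2})e_\alpha$, which contributes $O(\delta^{-C}|w|N^{-5/2})$ for each $\alpha$. The first remainder in \eqref{stein}
has the same size, by \eqref{Fbound}. Summing over the $O(N^2)$ indices $\alpha$ gives \eqref{decouple}.

\smallbreak
\noindent\underline{The cases $l=1,2$}. Take $w=w_l(x)$, so that $\sum_\alpha\ip{w,\xi_\alpha}F_\alpha=\tr(B_lV)\bar\Phi(x')$.
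Of the three arguments at $x$, the derivative $\partial_{\alpha,w}$ moves only $B_l$, and this produces the sum in the definition of $\cD_lV$.

By \eqref{complete}, the terms where $\partial_{\alpha,w}$ falls on $\bar\Phi(x')$ add up to a single derivative of $\bar\Phi(x')$.
In it, each argument is moved by $O(\sqrt N)(V-\hat V)$. By (L2), $V=W_{x,E}RW_{x,E}$ with $\|R\|\le\delta^{-C}$. Hence
\[
\|V\|_{x',E}\le\delta^{-C}\tr\big(W_{x,E}^2W_{x',E}^2\big).
\]
The same holds for $\hat V$, with $W_{x,-E}$ in place of $W_{x,E}$. By Lemma \ref{Overlap}, these terms have expectation $O(\delta^{-C}N^{-1/4})$.

It remains to bound the second remainder in \eqref{stein}. By \eqref{Fbound}, $\sum_\alpha[F_\alpha]_{\alpha,3}\le\delta^{-C}N^{-1/2}$.
The $O(N)$ diagonal positions contribute at most $\delta^{-C}/N$ to $\sum_\alpha|\Ex\,\partial_\alpha^2F_\alpha|$.
Now let $\alpha$ belong to a position $(a,b)$ with $a\ne b$. Change the signs of the $O(N)$ vectors $\xi_\beta$ that belong to off-diagonal
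positions in row or column $a$. This conjugates every $B(w)$ by $\Theta_a$. By (L1) it changes the sign of $F_\alpha$, and so of
$\partial_\alpha^2F_\alpha$.

We make these changes one at a time. All the intermediate laws satisfy (H1), and $\xi_\beta$, $-\xi_\beta$ have the same first two
moments. By Taylor's formula and \eqref{Fbound} with $k=5$, each step changes $\Ex\,\partial_\alpha^2F_\alpha$ by at most $\delta^{-C}N^{-7/2}$.
Thus $|\Ex\,\partial_\alpha^2F_\alpha|\le\delta^{-C}N^{-5/2}$, and \eqref{decouple} follows.
\end{proof}

\subsection{The counting density.}
We use the three scales
\[
d=\delta^{1/2},\qquad\ell=\delta^{3/4},\qquad\kappa_0=\delta^{1/20},
\]
and the function
\[
b(r)=\frac{\delta^2}{\pi(r^2+\delta^2)^2},\qquad\text{for which}\quad\int_{\R^2}b(|F|)\,dF=1 .
\]
Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Fix also a smooth probability
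density $\omega$ supported in $[-1,1]$. Set
\[
\beta_j=b(r_j)\,\chi(r_j^2/\ell^2)\,\chi(d^2Q_j).
\]
The last factor keeps the other eigenvalues away from the pair; a cutoff of this type is used in \cite{TV}.
Note that $\Delta_j^{-2}\le Q_j\prec1+\Delta_j^{-2}$.

Let $\theta(Z_1,Z_2)$ be smooth and invariant under the simultaneous action of $O(2)$, with derivatives of order $k\ge0$ bounded
by $\delta^{-C_k}$. Define
\[
\cK_\theta^E=\sum_j\omega(\mu_j-E)\,\beta_j\,\theta(Z_1,Z_2),\qquad\cK_\theta^\circ=\beta_n\,\theta(Z_1,Z_2),
\]
where in each term $Z_1,Z_2$ are those of the corresponding pair. We use $\cK_\theta^E$ for $|E|\le5N$, with $E\ge\delta N$ in
the complex case, and then $v=1$. We use $\cK_\theta^\circ$ in the complex case, with $E=0$ and $v=2$.

Each term vanishes unless $r_j\le2\ell$ and $\Delta_j\ge d/2$, and there Lemma \ref{Pair} applies. So $\cK_\theta$ is smooth.
By Cauchy's estimates and \eqref{T2}, it is local at $E$. Let $\bar\theta$ be the mean of $\theta$ when $Z_1,Z_2$ are independent
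centered Gaussians with covariance $vI_2$.

\begin{lem}\label{Jacobian}
For both kinds of density, $\displaystyle\Ex\Big|\int_\Omega(\cK_\theta-\bar\theta\,\cK_1)\,d\nu\Big|\le\delta$.
\end{lem}
\begin{proof}
We use the Ornstein--Uhlenbeck solution of Stein's equation \cite{Ba}. With $Z=(Z_1,Z_2)$ and $Z'$ Gaussian with covariance $vI_4$, let
\[
h_l(Z)=\int_0^\infty e^{-t}\,\Ex\,(\nabla_{Z_l}\theta)\big(e^{-t}Z+\sqrt{1-e^{-2t}}\,Z'\big)\,dt .
\]
Then $\theta-\bar\theta=\sum_l(Z_l\cdot h_l-v\operatorname{div}_{Z_l}h_l)$. The maps $h_l=(h_{l1},h_{l2})$ are $O(2)$-equivariant, and their
derivatives are bounded by those of $\theta$. Therefore
\[
V_l=\frac12\sum_j\omega(\mu_j-E)\,\beta_j\,U\big(h_{l1}P_1+h_{l2}P_2\big)U^T
\]
does not depend on the choice of the bases $U$, and it is local at $E$ by Lemma \ref{Pair}. For $\cK^\circ$ we keep only $j=n$ and
omit $\omega$. We have $\tr XV_l=\sum_j\omega(\mu_j-E)\beta_j\,Z(X)\cdot h_l$. So \eqref{covZ} gives the exact identity
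\[
\cK_\theta-\bar\theta\,\cK_1=\cD_1V_1+\cD_2V_2 ,
\]
and Theorem \ref{Average} applies.
\end{proof}

\subsection{The density of small gaps.}
The constants in Theorem \ref{Main} come from the divergences of the two fields $G$ and $\bar mG$. Let $\varphi$ be smooth, with
$0\le\varphi\le1$ and $|\varphi'|\le C/\delta$. Let it be supported in $[-5,5]$, and in $[\delta,5]$ in the complex case.

\begin{thm}\label{Gaps}
In the complex case,
\begin{equation}\label{gap0}
\Ex\Big|\int_\Omega\Big(\cK_1^\circ-\frac1{8\pi}\Big)d\nu\Big|\prec\delta^{1/2}.
\end{equation}
In both cases,
\begin{equation}\label{gapE}
\Ex\Big|\int_\Omega\Big(\frac1N\int\varphi(E/N)\,\cK_1^E\,dE-\frac\pi3\int\varphi\rho^3\Big)d\nu\Big|\prec\delta^{1/2}.
\end{equation}
\end{thm}
\begin{proof}
Let $z=E+i\delta$, $G=G(z)$, $m=\tr G$ and $m'=\tr G^2$. Put
\[
y_k=\frac{\delta}{(\lambda_k-E)^2+\delta^2},\qquad y=\sum_ky_k=\Img m,\qquad\text{so that}\quad\Real m'=\frac y\delta-2\sum_ky_k^2 .
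\]
By \eqref{neumann}, $m$, $m'$ and their conjugates are local at $E$. So are the fields $G$ and $\bar mG$; for the last
condition in (L2), compute $\tr B(w)G$ in an eigenbasis. In the complex case $\hat G=-(M+z)^{-1}$, and $\tr G\hat G=-m/z$ by the symmetry
of the spectrum.

Let $t_k$ be the distance from $E$ to the $k$-th nearest eigenvalue, truncated to the range $[\delta,1]$. Since $\tr W^2\prec1$,
\begin{equation}\label{tails}
\text{the sum of the $y_i$ over all but the $k-1$ nearest eigenvalues is }O_\prec(\delta\,t_k^{-2}).
\end{equation}

\smallbreak
\noindent\underline{Losses of rank}. Let $E=0$. Then $m=iy$ and $m'$ is real. By \eqref{complete},
\[
\cD_0G=1+\frac{zm}N+m^2+m'-\frac mz=1-\frac{\delta y}N-y^2-2\sum_ky_k^2 ,
\]
and this function is local. The eigenvalues $\pm\lambda_n$ alone contribute $8y_n^2=8\pi b(r_n)$ to $y^2+2\sum y_k^2$.
Here $t_1=t_2$. So, by \eqref{tails}, the remaining terms are
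\[
O_\prec(\delta^2t_2^{-2}t_3^{-2})=O_\prec\big(\delta\,t_2^{-2}+\delta\,t_3^{-4}\big).
\]
By Lemma \ref{Repel}, their mean is $O_\prec(\delta)$. Next, $\beta_n=b(r_n)$ unless $r_n\ge\ell$ or $Q_n\ge d^{-2}$. By the same lemma,
\[
\Ex|b(r_n)-\beta_n|\prec\delta^2/\ell^2+d^6/\delta^2\le2\delta^{1/2}.
\]
Thus $\Ex|\cD_0G-1+8\pi\cK_1^\circ|\prec\delta^{1/2}$, and Theorem \ref{Average} gives \eqref{gap0}.

\smallbreak
\noindent\underline{Coalescings}. By \eqref{complete},
\[
\cD_0(\bar mG)=\bar m\Big(1+\frac{zm}N+m^2+m'+\tr G\hat G\Big)+2\tr\bar G^2(G-\hat G).
\]
By partial fractions, this is a polynomial in $m$, $m'$ and their conjugates, with coefficients $O(\delta^{-C})$. So it is local.
The terms with $\hat G$ are $O_\prec(\delta^{-C}/N)$, because $E\ge\delta N$ in the complex case. We take imaginary parts and use
\begin{gather*}
\Img(\bar mm^2)=\tfrac13\Img m^3+\tfrac43y^3,\qquad\Img(\bar mm')=\Img(mm')-2y\Real m',\\
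\Img\tr\bar G^2G=-\frac1\delta\sum_ky_k^2 .
\end{gather*}
The result is
\begin{equation}\label{loop}
\Img\cD_0(\bar mG)=T-\Img\Psi+O_\prec(\delta^{-C}/N),\qquad\Psi=m-\tfrac13m^3-mm',
\end{equation}
where $T=\frac43y^3+4y\sum y_k^2-\frac2\delta\big(y^2+\sum y_k^2\big)$. Expanding,
\begin{equation}\label{Texp}
T=\sum_iy_i\Big(\frac{16}3y_i^2-\frac4\delta y_i\Big)+\sum_{i\ne k}y_i\Big(8y_k^2-\frac2\delta y_k\Big)+8\sum_{i<k<l}y_iy_ky_l .
\end{equation}
We integrate \eqref{loop} against $N^{-1}\varphi(E/N)\,dE$, and treat $\Psi$ and $T$ in turn.

The function $\Psi$ is holomorphic in $z$, and it is $O_\prec(\delta^{-C})$ for $\Img z\ge\delta$. Hence
\[
\frac d{d\eta}\int\varphi(E/N)\Psi(E+i\eta)\,dE=-\frac iN\int\varphi'(E/N)\Psi(E+i\eta)\,dE\prec\delta^{-C}.
\]
We move up to $\eta=\sqrt N$. There $|m'|\le C/\eta$, and Lemma \ref{LocalLaw} applies. The function $\msc$ is $\frac12$-H\"older
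continuous, and on the real axis $\Img(\msc-\msc^3/3)=\frac43(\pi\rho)^3$. Therefore
\begin{equation}\label{Psi}
\frac1N\int\varphi(E/N)\Img\Psi(E+i\delta)\,dE=\frac{4\pi^3}3\int\varphi\rho^3+O_\prec(\delta^{-C}N^{-1/8}).
\end{equation}

By \eqref{tails}, the last sum in \eqref{Texp} is $O_\prec(\delta\,t_2^{-2}t_3^{-2})=O_\prec(\delta\,t_2^{-3}+\delta\,t_3^{-6})$.
By Lemma \ref{Repel}, its mean is $O_\prec(\delta)$.

In the first two sums, the total coefficient of $y_i$ is $O_\prec(\delta^{-2})$. Also
\[
\int y_i\,|\varphi(E/N)-\varphi(\lambda_i/N)|\,dE\prec1/N .
\]
So we may replace $\varphi(E/N)$ by $\varphi(\lambda_i/N)$, and then the integrals over $E\in\R$ are explicit. From
$\int y_i^2\,dE=\pi/(2\delta)$ and $\int y_i^3\,dE=3\pi/(8\delta^2)$, each term of the first sum integrates to zero. For the second sum, note that
\[
8y_k^2-\frac2\delta y_k=\frac2\delta\Img\frac1{\lambda_k-z}-4\Real\frac1{(\lambda_k-z)^2}.
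\]
For fixed $\delta$ the right side is a harmonic function of $z$, and $y_i/\pi$ is a Poisson kernel. So the integral is $\pi$ times
the value at $z=\lambda_i+2i\delta$. With $r=|\lambda_i-\lambda_k|/2$, this gives
\[
\int y_i\Big(8y_k^2-\frac2\delta y_k\Big)dE=\pi\Big(\frac1{r^2+\delta^2}-\frac{r^2-\delta^2}{(r^2+\delta^2)^2}\Big)=2\pi^2b(r).
\]
Up to an error of mean absolute value $O_\prec(\delta)$, we have found that
\begin{equation}\label{pairs}
\frac1N\int\varphi(E/N)\,T\,dE=\frac{2\pi^2}N\sum_{i\ne k}\varphi(\lambda_i/N)\,b\big(|\lambda_i-\lambda_k|/2\big).
\end{equation}

It remains to insert the cutoffs. Cover the support of $\varphi(\cdot/N)$ by $O(N/t)$ intervals of length $t$, and recall that a unit interval
contains $O_\prec(1)$ eigenvalues. By Lemma \ref{Repel}, for $t\ge\delta$ the expected number of pairs in \eqref{pairs} at distance at most $t$
is $O_\prec(Nt^2)$. The expected number of such pairs that also have a third eigenvalue within $t$ is $O_\prec(Nt^5)$.

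By a dyadic sum, the pairs with $r\ge\ell$ contribute $O_\prec(\delta^2/\ell^2)$ to the mean of \eqref{pairs}. A pair with $r<\ell$ that is not
consecutive, or that has $Q_j\ge d^{-2}$, has a third eigenvalue within $O_\prec(d)$. These pairs contribute $O_\prec(d^5/\delta^2)$.
Both errors are $O_\prec(\delta^{1/2})$. Each remaining pair has $b(r_j)=\beta_j$ and appears twice. So \eqref{pairs} equals
\[
\frac{4\pi^2}N\int\varphi(E/N)\,\cK_1^E\,dE
\]
up to an error of mean absolute value $O_\prec(\delta^{1/2})$. We insert this and \eqref{Psi} into \eqref{loop}, integrate over $\Omega$,
and apply Theorem \ref{Average} for each $E$. This proves \eqref{gapE}.
\end{proof}

\section{Counting and locating the degeneracies.}\label{Count}

\subsection{Proof of Theorem \ref{Main}.}
Part (b) follows from part (a) and Lemma \ref{Generic}, after a small decrease of $c$. For part (a), let $\Lambda=\log(1/\kappa)$; we may assume
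$\Lambda\le N^{\tau/100}$. We treat the coalescings first. The pathwise statements below hold on an overwhelming event.

Choose $\varphi$ as in Theorem \ref{Gaps}, vanishing outside $I$, and equal to $1$ on $I\cap[-4,4]$ except within $3\delta$ of the
endpoints of $I$. Put $\tilde\varphi(\mu)=\int\varphi(E/N)\omega(\mu-E)\,dE$ and
\[
\cX_\theta=N\int_\Omega\int\varphi(E/N)\,\cK_\theta^E\,dE\,d\nu=N\sum_j\int_\Omega\tilde\varphi(\mu_j)\,\beta_j\,\theta(Z_1,Z_2)\,d\nu .
\]
If $\bar\theta=O(1)$, then Lemma \ref{Jacobian} and Theorem \ref{Gaps} give
\begin{equation}\label{Xmean}
\Ex\Big|\frac{\cX_\theta}{N^2}-\bar\theta\,\frac\pi3\,\nu(\Omega)\int_I\rho^3\Big|\prec\delta^{1/2}.
\end{equation}
With $J=|\det(Z_1,Z_2)|$, we use the two functions
\[
\theta_0=J\,\big(1-\chi(J^2/\kappa_0^2)\big)\,\chi(\kappa_0^2|Z|^2),\qquad
\theta_1=\chi\big(J^2/(16\kappa_0^2)\big)\,\chi(\kappa_0^2|Z|^2).
\]
Since $|Z|\prec1$ by \eqref{T2}, the last factor equals $1$ on an overwhelming event. For Gaussian $Z_1,Z_2$, the variable $J$ is
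exponentially distributed with mean $v$. So $\bar\theta_0=v+O(\kappa_0)$ and $\bar\theta_1=O(\kappa_0)$.

\smallbreak
\noindent\underline{Step 1: the picture near a small gap}. Suppose that $r_j\le2\ell$ and $Q_j\le9d^{-2}$ at $x_0$.
Write $x=x_0+Ls/\sqrt N$, where $Df(x_0)L=[w_1\ w_2]$. Then $N\,d\nu=(1+O(N^{-1/2}))\,ds$ for $|s|\le1$.
We call $\{|s|\le\delta^{2/3}\}$ the \emph{disc} of $(x_0,j)$.

Take $E=\mu_j(x_0)$ and $X=M(x)-M(x_0)$. By \eqref{taylorM} and \eqref{T2}, $\|X\|_E\prec|s|$ for complex $|s|\le1$. So Lemma \ref{Pair} applies
for $|s|\le N^{-\epsilon}d$, for every $\epsilon>0$. Let $F(s)=\frac12(\tr P_1H(X),\tr P_2H(X))$. For real $s$ we have $|F(s)|=r_j(x)$, and
$DF(0)=[Z_1\ Z_2]\prec1$. By Cauchy's estimates, and since $\|B_l(x)-B_l(x_0)\|\le C|s|$, on the disc we have
\begin{equation}\label{vary}
\|DF(s)-DF(0)\|+|J_j(x)-J_j(x_0)|+d^2|Q_j(x)-Q_j(x_0)|\prec|s|/d\le\delta^{1/6}.
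\end{equation}

Assume also that $J_j(x_0)\ge\kappa_0/2$. Then $\|DF(0)^{-1}\|\prec1/\kappa_0$, and $\delta^{1/6}/\kappa_0=\delta^{7/60}$ is small.
So $F$ is injective on the disc, with $|s-s'|\prec|F(s)-F(s')|/\kappa_0$. Since $\ell/(\kappa_0\delta^{2/3})=\delta^{1/30}$, the image of the disc
contains $\{|F|\le2\ell\}$. The preimage of this set lies in the much smaller region $|s|\prec\delta^{7/10}$.
In particular, the disc contains exactly one degeneracy of the pair $j$. By \eqref{vary} and the change of variables $s\mapsto F(s)$,
\begin{equation}\label{one}
N\int_{\rm disc}b(r_j)\,\chi(r_j^2/\ell^2)\,J_j\,d\nu=1+O(\delta^{1/10}).
\end{equation}

\smallbreak
\noindent\underline{Step 2: comparison with $\cX_{\theta_0}$}. Consider the degeneracies within $N^{-1/2}$ of $\Omega$. Call one \emph{marginal} if it is
within $N^{-1/2}$ of $\partial\Omega$, or if its level is within $4\delta$ of an endpoint of $I$. By Lemma \ref{Cell}, the number
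$\mathcal M$ of marginal $\kappa$-generic degeneracies is $O_\prec(\Lambda^3\delta N^2)$.

Call a degeneracy \emph{good} if $Q_j\le d^{-2}/2$ and $J_j\ge3\kappa_0$. Let $\mathcal G$ be the number of good coalescings in $\Omega$, with level
in $I$, that are not marginal. Clearly $\mathcal G\le\cC^\kappa(I)$. On the disc of such a coalescing, \eqref{vary} shows that the integrand
of $\cX_{\theta_0}$ is the integrand of \eqref{one}. For distinct coalescings of one pair, these integrands have disjoint supports by Step 1.

Conversely, suppose that the integrand of $\cX_{\theta_0}$ is nonzero at $(x,j)$. By Step 1, $x$ lies in the disc of a degeneracy with
$Q_j\le9d^{-2}$ and $J_j\ge\kappa_0/2$. This degeneracy is $\kappa$-generic, since $\kappa\le1/n$. It is counted in $\cC^\kappa(I)$ or in $\mathcal M$.
So \eqref{one} gives
\begin{equation}\label{sandwich}
(1-C\delta^{1/10})\,\mathcal G\le\cX_{\theta_0}\le(1+C\delta^{1/10})\big(\cC^\kappa(I)+\mathcal M\big).
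\end{equation}

\smallbreak
\noindent\underline{Step 3: few degeneracies fail to be good}. Divide $\Omega\times[-4N,4N]$ into $O(N^2)$ equal cells, each the product of a
rectangle of diameter at most $N^{-1/2}$ and a unit interval. We place a degeneracy in the cell of $(x,\lambda_j(x))$.
We count the cells that contain a coalescing with level in $I$ which is neither good nor marginal. There are two kinds.

Suppose that $Q_j>d^{-2}/2$. Then $\Delta_j\prec d$. Take a net of mesh $d/\sqrt N$ in $x$ and mesh $d$ in $E$. By the Lipschitz bound for
the eigenvalues, at the nearest point of the net there are three eigenvalues within $O_\prec(d)$ of $E$. The net has $O(N^2d^{-3})$ points.
By Lemma \ref{Repel}, the expected number of cells of this kind is $O_\prec(N^2d^3)$.

Suppose instead that $Q_j\le d^{-2}/2$ and $J_j<3\kappa_0$. By \eqref{vary}, for $|s|\le N^{-\epsilon}\delta$ we have $r_j\le\delta$,
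$\beta_j\ge1/(4\pi\delta^2)$ and $\theta_1=\tilde\varphi=1$. So the cell and its neighbors contribute at least $N^{-2\epsilon}/5$ to $\cX_{\theta_1}$.
The number of cells of this kind is therefore $O_\prec(\cX_{\theta_1})$. By \eqref{Xmean}, its mean is $O_\prec(\kappa_0N^2)$.

By Lemma \ref{Cell}, each cell contains $O_\prec(\Lambda^3)$ degeneracies that are $\kappa$-generic. Hence the mean of $\cC^\kappa(I)-\mathcal G$,
restricted to an overwhelming event, is
\begin{equation}\label{notgood}
O_\prec(\Lambda^3\kappa_0N^2)=O_\prec(N^{2-\tau/50}).
\end{equation}
Now \eqref{Xmean}, \eqref{sandwich}, \eqref{notgood} and Markov's inequality give \eqref{mainC}, for any $c<\tau/100$.

\smallbreak
\noindent\underline{Step 4: losses of rank}. We repeat Steps 1--3 for the single pair $j=n$, with $\cX_\theta=N\int_\Omega\cK_\theta^\circ\,d\nu$.
The cells are now $O(N)$ rectangles in $\Omega$, and only the degeneracies near $\partial\Omega$ are marginal, so $\mathcal M\prec\Lambda^3\sqrt N$.
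In place of \eqref{Xmean}, Lemma \ref{Jacobian} and \eqref{gap0} give
\[
\Ex\Big|\frac{\cX_\theta}N-\frac{\bar\theta\,\nu(\Omega)}{8\pi}\Big|\prec\delta^{1/2}.
\]
The net in Step 3 has $O(Nd^{-2})$ points, and we use Lemma \ref{Repel} at $E=0$. The expected numbers of cells of the two kinds are
$O_\prec(Nd^4)$ and $O_\prec(N\kappa_0)$. Since $\bar\theta_0=2+O(\kappa_0)$ and $N=2n$, we obtain \eqref{mainR}.\qed

\subsection{The size of the grid.}
The method of \cite{DPP} divides $\Omega$ into boxes and continues the Takagi factor around each of them. Suppose that the degeneracies in a box
are generic and that none lies on its boundary. Let $n_j$ be the number of those that belong to the pair $j$, and set $n_0=0$. Then the $k$-th
column of the factor returns multiplied by $(-1)^{n_{k-1}+n_k}$; see \cite[Theorem 2.6 and Remark 2.7]{DPP}, and \cite{DP} for the real case.
So the method finds the parity of each $n_j$.

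Accordingly, let $\cC^{\rm grid}$ be the number of pairs (box, $j$) with $j\le n-1$ and $n_j$ odd. Let $\cR^{\rm grid}$ be the number of boxes
with $n_n$ odd. We write $\cC$ for the total number of coalescings.

\begin{thm}\label{Grid}
Assume {\rm(H1)--(H3)}, and fix $\gamma>0$. If the boxes have diameter at most $n^{-1/2-\gamma}$, then $\cC^{\rm grid}/\cC\to1$ and, in the
complex case, $\cR^{\rm grid}/\cR\to1$, in probability. If there are only $o(n)$ boxes, both ratios tend to $0$ in probability.
\end{thm}
\begin{proof}
The vector $\xi$ has a density, and degeneracies have co-dimension $2$. So almost surely none lies on a line of the grid.
By Lemma \ref{Generic}, all of them are generic with probability tending to one.

In the proof of Theorem \ref{Main} we may take $\tau<\gamma$. By Step 1, a good degeneracy is the only one of its pair within a distance
$\delta^{2/3}/(C\sqrt N)$. This exceeds the diameter of the boxes, so every good degeneracy is counted by the grid. By \eqref{notgood} and Step 4,
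the proportion of good degeneracies tends to one.

For the last claim, $\cC^{\rm grid}/n$ and $\cR^{\rm grid}$ are at most the number of boxes, while $\cC/n$ and $\cR$ are of order $n$ by Theorem \ref{Main}.
\end{proof}

\section{Conclusions}

For real and complex symmetric functions of Wigner type that satisfy (H1)--(H3), we showed that the number of degeneracies is, to leading order,
the same for most realizations and for all laws of the entries. It depends only on the size of the matrices and on the area
swept out by the coefficients. This proves the power laws $c_1n^2$ and $c_2n$ observed in \cite{DPP}, with $c_1=c_2=\pi/2$ in the setting of that
paper. It also proves the quadratic law for the density of coalescings, in averaged form. To locate almost all the degeneracies by sign changes,
$n^{1+\epsilon}$ square boxes are enough and $o(n)$ boxes are not. We leave open the size and the law of the fluctuations, the count for one
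prescribed pair, and the removal of the bound on the condition number for discrete entries.

\end{document}
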